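# Identifiable Feature Learning with Convolutional Decoders: An Exact Criterion for Gaussian and $t$-Process Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for nonlinear ICA with Gaussian process (GP) or $t$-process (TP) components assumes that the mixing acts on each location separately. Image decoders and physical sensors also mix neighbouring locations. We determine exactly which components are identifiable when the mixing is a smooth, stably injective convolutional network of unknown depth and receptive field, on a lattice of any dimension. A TP component is identifiable if and only if its spectral density is not a rational function. A GP component is identifiable if and only if, in addition, the ratio of its spectral density to that of every other GP component is not rational. The competing model may have arbitrary independent components. For spatial data, squared-exponential and Matérn TP components are therefore always identifiable, whereas components with Gaussian Markov or ARMA kernels never are. The result rests on a rigidity theorem, which characterizes the linear features of a Gaussian field that no invertible convolutional map between Gaussian fields can make nonlinear.

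## 1 INTRODUCTION

Nonlinear independent component analysis (ICA) asks when the latent features of a deep generative model are determined by the distribution of the data. Independence alone does not determine them (Hyvärinen and Pajunen, 1999), but dependence across time or space often does (Hyvärinen and Morioka, 2017; Hälvä et al., 2021). Hälvä et al. (2024) brought this principle to images and remote sensing through their tp-NICA and gp-NICA models. They found that TP components can be identified even when their kernels coincide, while GP components need distinct kernels.

In those models, the observation at a location is a function of the latent vector at the same location. The decoder is thus a network of $1\times1$ convolutions. This excludes optical blur, and it excludes the convolutional decoders normally used for images.

The restriction matters for the theory. Spatial dependence identifies the components because a pointwise decoder cannot create any. A convolutional decoder can create it, remove it, and move it between channels. It is then unclear whether a spatial prior identifies anything.

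Our first contribution answers this question for each component separately (Theorem 1). The deciding property is whether spectral densities, and their ratios, are rational functions. No bound on the depth or the receptive field is assumed. The decoder may increase the dimension, may contain recursive layers, and need not have a local inverse. The competing model may use any independent components.

Our second contribution is a rigidity theorem for stationary Gaussian fields, whose channels need not be independent (Theorem 2). In its simplest case it says that an invertible convolutional network between two scalar Gaussian fields must be linear unless the spectral density is rational. The converse also holds.

The criterion is not one of long memory. An ARMA(1,1) process has both covariances and conditional dependencies of infinite range, and it is unidentifiable. The criterion also distinguishes space from time. A TP component with the exponential kernel is unidentifiable on $\mathbb Z$ and identifiable on $\mathbb Z^2$.

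## 2 BACKGROUND

### 2.1 Identifiability and Nonlinear ICA

For a pointwise mixture $x_l=f(s_l)$, the log-density at several locations equals the latent log-density plus one log-Jacobian term per location. A mixed derivative with respect to two locations removes the Jacobian terms. This step underlies the proofs of Hyvärinen and Morioka (2017), Hälvä et al. (2021), and Schell and Oberhauser (2023).

The step fails for a convolutional decoder. The inverse decoder generally involves all locations, and so does the logarithm of the Jacobian determinant. There is also no ordering of locations that makes a general convolutional Jacobian triangular. Our main task is to separate the dependence due to the prior from the dependence due to this determinant.

### 2.2 Gaussian Processes and $t$-Processes

Locations are $l\in\mathbb Z^d$ with $d\ge1$. We write $|l|$ for the maximum norm, $\Lambda_R=\{|l|\le R\}$ for cubes, and $T_l$ for shifts. Fields with $N$ channels take values in the Hilbert space

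$$\mathcal S_N=\Big\{s\in(\mathbb R^N)^{\mathbb Z^d}:\ \|s\|_*^2=\sum_l(1+|l|)^{-2d}|s_l|^2<\infty\Big\}.$$

Every stationary field with finite variance lies in $\mathcal S_N$ almost surely. A configuration is *finite* if it has finite support. The pairing $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ are unweighted.

A centred stationary Gaussian field is *regular* if its $N\times N$ spectral density $G(\theta)$ is of class $C^d$ and positive definite on the torus. Its *precision* $J$ is the convolution with symbol $G^{-1}$.

A TP with $\nu$ degrees of freedom is a scalar GP multiplied by $\tau^{-1/2}$, where $\tau\sim\mathrm{Gamma}(\nu/2,\nu/2)$ is independent of the GP. We include GPs as the case $\nu=\infty$, $\tau=1$. The spectral density of a TP means that of the underlying GP, so no moments are required.

A continuous function $g$ on the torus is *rational* if $qg=p$ for trigonometric polynomials $p$ and $q\not\equiv0$. White noise, finite moving averages, Gaussian Markov random fields and ARMA fields all have rational spectral densities.

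## 3 MODEL DEFINITION

**Definition 1** (Convolutional block). A *block* is a map $F:\mathcal S_N\to\mathcal S_M$ of the form

$$F(s)_l=F_0\big((s_{l+w})_{w\in\Lambda_r}\big)$$

for some finite $r$, with the following two properties.

1. $F_0$ is $C^3$, with bounded derivatives of orders one to three.
2. For some $c>0$, we have $\|F(s+u)-F(s)\|_2\ge c\|u\|_2$ for all $s$ and all finite $u$.

Compositions of blocks are blocks. Examples include convolutions whose symbol has full column rank at every frequency, activations such as $t+\tanh t$, and additive coupling layers or contractive residual layers with the stated smoothness. Upsampling is included by treating the sub-pixels of a latent cell as output channels. A *square* block, one with $M=N$, is bijective (Lemma 1).

A *decoder* is a map

$$f=F\circ F_1^{\pm1}\circ\cdots\circ F_k^{\pm1},\qquad k\ge0,$$

where $F$ is a block and $F_1,\dots,F_k$ are square blocks. Feed-forward networks are the case $k=0$. The inverses allow recursive layers, which have infinite range.

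The convolutional tp-NICA model is

$$x=f(s)+\varepsilon,\qquad s=(s^{(1)},\dots,s^{(N)}),\qquad 2\le N\le M.\tag{1}$$

The components $s^{(i)}$ are independent centred stationary TPs. They have degrees of freedom $\nu_i\in(0,\infty]$ and positive $C^d$ spectral densities $g_i$. The noise is independent of $s$ and has i.i.d. $\mathcal N(0,\sigma^2)$ entries, with $\sigma\ge0$. The value of $\sigma$ is unknown if $M>N$ and known if $M=N$.

An *alternative representation* of $x$ consists of a decoder $\tilde f:\mathcal S_N\to\mathcal S_M$, a random element $y$ of $\mathcal S_N$, and independent noise $\tilde\varepsilon$ of the above kind, such that $\tilde f(y)+\tilde\varepsilon$ has the law of $x$.

Call $\tilde F^{-1}\circ F$ a *transition* if $F$ and $\tilde F$ are blocks on $\mathcal S_N$ with the same range. Finite compositions of transitions form a group $\mathcal G_N$, which contains all square blocks.

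**Proposition 1** (Reduction to the latent space). *Let $s$ be as in (1), or let it be any regular Gaussian field. For every alternative representation, the noise variances agree, the two decoders have the same range, and $h=f^{-1}\circ\tilde f$ belongs to $\mathcal G_N$. Moreover, $h(y)$ has the law of $s$.*

**Definition 2** (Identifiable component). Component $i$ is *identifiable* if the following holds for every alternative representation in which the fields $y^{(1)},\dots,y^{(N)}$ are independent. There are an index $j$ and a homeomorphism $\varphi$ of $\mathcal S_1$ such that

$$h(y)^{(i)}=\varphi(y^{(j)})\qquad\text{for all }y\in\mathcal S_N.$$

The map $\varphi$ acts on a whole field. This is unavoidable, since a filter can always be moved from one component into the decoder.

## 4 IDENTIFIABILITY

**Theorem 1** (Identifiability of convolutional tp-NICA and gp-NICA). *In model (1), component $i$ is identifiable if and only if both of the following hold.*

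- **(C1)** *The spectral density $g_i$ is not rational.*
- **(C2)** *If $\nu_i=\infty$, then $g_i/g_m$ is not rational for any $m\neq i$ with $\nu_m=\infty$.*

*Suppose these conditions hold and the components of $y$ are also TPs or GPs as in (1). Then $\varphi$ is a linear filter with a nowhere vanishing rational symbol. If, in addition, both decoders are blocks with finite-range left inverses, then $\varphi$ is a shift multiplied by a constant.*

The proof is in Appendix B. The conditions concern one component at a time, so unidentifiable components do not contaminate the others. In particular, some of the $N$ inputs may be white noise that enters the decoder nonlinearly.

The next result, proved in Appendix C, checks the conditions for the usual kernels.

**Proposition 2** (Standard kernels). *Let $d\ge2$, and consider the isotropic squared-exponential and Matérn kernels restricted to $\mathbb Z^d$. Their spectral densities are smooth, positive and not rational. The ratio of two of these densities is rational only if the kernels are proportional. For squared-exponential kernels the same holds when $d=1$.*

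For these kernels, the distinction found by Hälvä et al. (2024) survives convolutional mixing. Every TP component is identifiable, even if all kernels are equal. A GP component is identifiable exactly when no other GP component has a proportional kernel.

However, two common computational approximations destroy identifiability, because they make the spectrum rational. One is tapering a kernel to compact support. The other is replacing it with a Markov approximation, as in Lindgren et al. (2011).

Theorem 1 follows from a statement that does not involve independence. For a regular Gaussian law $\mu$ with precision $J$, define its space of *local directions*

$$\mathcal M(\mu)=\{v:\ v\text{ and }Jv\text{ are both finite}\}.$$

This is a shift-invariant vector space. For a scalar field, it is nonzero exactly when the spectral density is rational.

**Theorem 2** (Rigidity of Gaussian fields). *Let $\mu$ be a regular Gaussian law on $\mathcal S_N$, with $N\ge1$, and let $\omega$ be a finite configuration. The following are equivalent.*

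1. *$\langle\omega,v\rangle=0$ for all $v\in\mathcal M(\mu)$.*
2. *Whenever $h\in\mathcal G_N$ maps some regular Gaussian law to $\mu$, the function $y\mapsto\langle\omega,h(y)\rangle$ is affine.*

*In particular, all such maps $h$ are linear filters if and only if $\mathcal M(\mu)=\{0\}$.*

Together with Proposition 1, this covers GP-prior autoencoders with correlated latent channels. Within the class of regular Gaussian priors, their convolutional decoder is determined up to a linear filter exactly when the prior has no nonzero local direction.

The proof that statement 1 implies statement 2 has three parts. First, we freeze all layers of $h$ on a shell around a large cube, so that the inside and the outside can be perturbed separately. Second, we compare the two sources of interaction between these perturbations. The priors contribute the exponential of a bilinear form, whereas the Jacobians contribute a ratio of finite-rank kernels. These can agree only if the bilinear form vanishes. Third, this vanishing bounds the rank of the second derivative of $h$ by the surface area of the cube. Any nonlinearity, repeated by translation, would give a rank proportional to the volume.

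## 5 RELATED WORK

The closest work is Hälvä et al. (2024), from which we take the priors and the comparison between TPs and GPs. Their theorems use the framework of Hälvä et al. (2021). Both papers assume pointwise mixing, as do Schell and Oberhauser (2023) and the nonstationary spatial model of Sipilä et al. (2023).

Some time-series models allow nonlinear mixing across time. Morioka et al. (2021) identify the innovations of a nonlinear autoregression when an auxiliary variable modulates them. Chen et al. (2024) allow the observation to depend on several past latent states. They assume a finite-window inverse and a variability condition, and obtain component-wise recovery relative to a temporal context. Both give sufficient conditions and use the ordering of time.

Babaie-Zadeh et al. (2001) study a linear convolution followed by sensor-wise nonlinearities. Kivva et al. (2022) prove affine identifiability for piecewise affine decoders with finite-dimensional Gaussian mixture priors, including white ones. Theorem 2 shows that smooth convolutional decoders behave differently.

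Condition (C2) is related to the spectral diversity conditions of linear source separation (Belouchrani et al., 1997; Hua and Tugnait, 2000). Step 2 in the proof of Theorem 1 is a second-order argument in that tradition. Condition (C1) comes from the nonlinearity.

Several proof devices are adapted from elsewhere. The decay of inverses of banded operators is due to Demko et al. (1984). Lemma 5 is an elementary transcendence statement in the spirit of Ax (1971). Our rank count is a perturbation-tolerant form of the slice rank bound for diagonal tensors (Tao, 2016). Our nonlinear counterexample combines radius-dependent rotations (Hyvärinen and Pajunen, 1999) with the marker method of symbolic dynamics (Hedlund, 1969; Boyle et al., 1988).

**Limitations.** The results concern the law of a stationary field on the whole lattice. We give no estimator, sample complexity or sufficient image size. Rational spectra are dense, so any quantitative version would have to restrict the complexity of the decoder. Our decoders are smooth and stably injective, which excludes exact ReLU activations and layers that discard information. Our additive noise is Gaussian, whereas the pointwise theory of Hälvä et al. (2021) allows an unknown noise law under conditions on the signal.

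## 6 CONCLUSION

GP and TP priors can identify the features of a convolutional generative model without auxiliary data and without knowledge of the architecture. There are exactly two obstructions. A component with a rational spectrum admits local nonlinear symmetries. Two Gaussian components with a rational spectral ratio can be rotated into each other by a filter. TP priors with the standard spatial kernels avoid both.

## A Appendix: Properties of the Model

Letters $a,b,c$ used as indices denote coordinates, that is, pairs of a location and a channel. We write $e_a$ for a unit vector, $|a-b|$ for the distance between the locations, and $a+l$ for a shifted coordinate.

Finite configurations are dense in $\mathcal S_N$. So are periodic ones, because $\sum_mT_{pm}u\to u$ as $p\to\infty$ for finite $u$. By density, a continuous function whose partial derivatives vanish identically in some channels does not depend on those channels.

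**Lemma 1** (Stability). *A block $F$ is bi-Lipschitz for $\|\cdot\|_*$ and has closed range. It satisfies $\|s-t\|_2\le C\|F(s)-F(t)\|_2$ for all $s,t\in\mathcal S_N$. If two blocks on $\mathcal S_N$ satisfy $F(\mathcal S_N)\subset\tilde F(\mathcal S_N)$, then their ranges are equal.*

*Proof.* The upper Lipschitz bound is immediate. For the lower bounds, put $u=s-t$ and $B=m+\Lambda_R$. The difference $F(t+u1_B)-F(t)$ agrees with $F(s)-F(t)$ on $m+\Lambda_{R-r}$. Elsewhere it is controlled by the values of $u$ near the boundary of $B$. Hence

$$c^2\sum_{l\in B}|u_l|^2\le\sum_{l\in B}|F(s)_l-F(t)_l|^2+C\sum_{R-2r<|l-m|\le R}|u_l|^2,$$

with $C$ independent of $R$.

Let $w_m=(1+\epsilon|m|)^{-2d}$, with $\epsilon$ so small that $w_l/w_m\in[1/2,2]$ whenever $|l-m|\le R$. Multiply by $w_m$ and sum over $m$:

$$\Big(\tfrac12c^2|\Lambda_R|-C'R^{d-1}\Big)\sum_lw_l|u_l|^2\le2|\Lambda_R|\sum_lw_l|F(s)_l-F(t)_l|^2.$$

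All these sums are finite. Fix $R$ so that the bracket is positive. A fixed $\epsilon$ gives the lower bound for $\|\cdot\|_*$, and hence a closed range. Letting $\epsilon\downarrow0$ gives the bound for $\|\cdot\|_2$.

For the last claim, $\tilde F^{-1}\circ F$ is bi-Lipschitz and commutes with shifts. It therefore maps the finite-dimensional space of $p$-periodic configurations into itself. The image of this space is closed, and it is open by invariance of domain, so it is the whole space. Thus the range of $\tilde F^{-1}\circ F$ is dense and closed in $\mathcal S_N$. ∎

Taking $\tilde F$ to be the identity shows that square blocks are bijective.

For a block $F$, put $A_F(s)=DF(s)^\top DF(s)$. This operator on $\ell^2$ has range $2r$ and satisfies $c^2I\preceq A_F(s)\preceq CI$.

**Lemma 2** (Regularity). *Each $h\in\mathcal G_N$ is a homeomorphism of $\mathcal S_N$ that commutes with shifts. For every $y$, the map $u\mapsto h(y+u)-h(y)$ is a $C^2$ diffeomorphism of $\ell^2$. The first and second partial derivatives of $h$ are continuous on $\mathcal S_N$, and for some $C,\gamma>0$,*

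$$|\partial_ah_c|\le Ce^{-\gamma|a-c|},\qquad|\partial_a\partial_bh_c|\le Ce^{-\gamma(|a-c|+|b-c|)}.\tag{2}$$

*At a constant configuration, $Dh$ is a convolution with a rational symbol.*

*Proof.* These properties are preserved by composition, after decreasing $\gamma$. It therefore suffices to treat a transition $h=\tilde F^{-1}\circ F$.

By Lemma 1, $h$ is a homeomorphism, and $u\mapsto h(y+u)-h(y)$ is bi-Lipschitz on $\ell^2$. Blocks are $C^2$ along $\ell^2$, by their derivative bounds and the inclusion $\ell^2\subset\ell^\infty$.

The operator $Z=A_{\tilde F}^{-1}D\tilde F^\top$, evaluated at $h(y)$, is a left inverse of $D\tilde F$. Apply the inverse function theorem to $w\mapsto Z[\tilde F(h(y)+w)-\tilde F(h(y))]$. This shows that $h$ is $C^2$ along $\ell^2$, and the same holds for $h^{-1}$. Differentiating $\tilde F\circ h=F$ gives

$$Dh=Z\,DF,\qquad D^2h(u,v)=Z\big[D^2F(u,v)-D^2\tilde F(Dh\,u,Dh\,v)\big].$$

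In the series $A_{\tilde F}^{-1}=C^{-1}\sum_{n\ge0}(I-A_{\tilde F}/C)^n$, the $n$th term has range $2rn$, and its norm decays geometrically, uniformly in $y$. The entries of $Z$ are therefore continuous and decay exponentially. This gives (2) and the continuity of the derivatives.

Finally, $h$ maps constant configurations to constant configurations. There $DF$ and $D\tilde F$ are finite convolutions, so $Dh$ has a rational symbol. ∎

**Lemma 3** (Gaussian facts). *Let $s$ be a regular Gaussian field with precision $J$. Then $|(Jx)_a|\le C(1+|a|)^d\|x\|_*$ for all $x\in\mathcal S_N$. The law of $s$ is ergodic and has full support. If $\Psi$ and $\partial_a\Psi$ are bounded and continuous, then*

$$\mathbb E[\partial_a\Psi(s)]=\mathbb E[(Js)_a\Psi(s)].\tag{3}$$

*Proof.* Since $G^{-1}$ is $C^d$, Parseval's identity gives $\sum_l(1+|l|)^{2d}|J(l)|^2<\infty$. The stated bound follows by Cauchy–Schwarz. The covariances tend to zero, so the field is mixing and hence ergodic.

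The variable $\zeta=(Js)_a$ satisfies $\mathbb E[\zeta s_b]=\delta_{ab}$ and has variance $J_{aa}$. It is therefore independent of $s-e_a\zeta/J_{aa}$. One-dimensional integration by parts gives (3). The same decomposition shows that the support is invariant under adding multiples of each $e_a$. Being closed and nonempty, the support is all of $\mathcal S_N$. ∎

Given $\tau=(\tau_1,\dots,\tau_N)$, the field $s$ in (1) is regular Gaussian with spectral density $G^\tau=\operatorname{diag}(g_i/\tau_i)$. Its law is thus a mixture of ergodic laws with full support. We will use the following consequence of the uniqueness of ergodic decompositions:

> **(E)** If an element of $\mathcal G_N$ maps one such mixture to another, then it maps almost every Gaussian law in the first mixture to a Gaussian law in the second.

**Proof of Proposition 1.** Suppose first that $M>N$. Choose $R$ with $M|\Lambda_R|>N|\Lambda_{R+r}|$, where $r$ bounds the radii of both output blocks. The restrictions of $f(s)$ and $\tilde f(y)$ to $\Lambda_R$ then lie in Lipschitz images of lower-dimensional spaces, which are Lebesgue null. If the noise variances differed, dividing characteristic functions would express one of these laws as the other convolved with a nondegenerate Gaussian. It would then have a density, which is impossible.

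The variances thus agree in all cases, and $f(s)$ has the law of $\tilde f(y)$. Since $s$ has full support and the range of $\tilde f$ is closed, the range of $f$ is contained in that of $\tilde f$. Lemma 1, applied to the output blocks, gives equality of the ranges. The remaining claims follow. ∎

## B Appendix: Proofs of Theorems

### B.1 A Change-of-Variables Identity

Write $h=h_n\circ\cdots\circ h_1$ with transitions $h_j=\tilde F_j^{-1}\circ F_j$, and let $r\ge1$ bound the radii of all these blocks. A *lift* is a tuple $z=(z^0,\dots,z^n)\in\mathcal S_N^{n+1}$ satisfying

$$F_j(z^{j-1})=\tilde F_j(z^j),\qquad j=1,\dots,n.\tag{4}$$

Any one layer determines the lift, and $z^n=h(z^0)$. We write $z(y)$ for the lift with $z^0=y$. The equations (4) are local, although $h$ need not be.

For a block $F$ and a finite $\delta$, put

$$\Delta_F(x,\delta)=\det\Big(I+A_F(x)^{-1}\big[A_F(x+\delta)-A_F(x)\big]\Big).$$

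The bracket has finitely many nonzero entries, so this reduces to a finite determinant. It is nonzero because $A_F(x+\delta)$ is invertible. It is positive by continuity along $t\delta$, $0\le t\le1$.

**Lemma 4.** *Suppose $h$ maps a regular Gaussian law with precision $\tilde J$ to one with precision $J$. Let $z+\delta(t)$, $0\le t\le1$, be a $C^1$ path of lifts, with $\delta(0)=0$ and all layers of $\delta(t)$ supported in a fixed cube. Then $\delta=\delta(1)$ satisfies*

$$\langle\tilde J(2z^0+\delta^0),\delta^0\rangle-\langle J(2z^n+\delta^n),\delta^n\rangle=\sum_{j=1}^n\log\frac{\Delta_{\tilde F_j}(z^j,\delta^j)}{\Delta_{F_j}(z^{j-1},\delta^{j-1})}.\tag{5}$$

*Proof.* Let $y$ have the first law and put $s=h(y)$. Fix a coordinate $a$ and define $X_c(s)=(\partial_ah_c)(h^{-1}(s))$. By Lemma 2, both $X_c$ and $\partial_cX_c$ are continuous and bounded by $Ce^{-\gamma|a-c|}$.

Let $\Psi$ be a smooth, compactly supported function of finitely many coordinates. Applying (3) to both laws gives

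$$\mathbb E[(\tilde Jy)_a\Psi(s)]=\sum_c\mathbb E[X_c\,\partial_c\Psi]=\mathbb E\Big[\Psi(s)\sum_c\big((Js)_cX_c-\partial_cX_c\big)\Big].$$

The sums converge absolutely in $L^1$. Since $\Psi$ is arbitrary and $y$ is a function of $s$, almost surely

$$(\tilde Jy)_a=\langle Jh(y),\partial_ah(y)\rangle-\operatorname{tr}\big(Dh(y)^{-1}\partial_aDh(y)\big).\tag{6}$$

Here $\partial_aDh$ is trace class, because its entries are absolutely summable. Both sides of (6) are continuous by Lemmas 2 and 3. By full support, (6) holds for every $y$.

Now follow the given path. Let $H_j(t)=Dh_j(z^{j-1}+\delta^{j-1}(t))$ and $H=H_n\cdots H_1$. Each $\dot H_j$ is trace class by (2). By (6) and cyclicity of the trace, the left side of (5), evaluated at $\delta(t)$, has derivative

$$-2\operatorname{tr}(H^{-1}\dot H)=-2\sum_j\operatorname{tr}(H_j^{-1}\dot H_j).$$

The identity $DF_j=D\tilde F_j\,H_j$ gives $A_{F_j}=H_j^\top A_{\tilde F_j}H_j$. Therefore

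$$-2\operatorname{tr}(H_j^{-1}\dot H_j)=\operatorname{tr}(A_{\tilde F_j}^{-1}\dot A_{\tilde F_j})-\operatorname{tr}(A_{F_j}^{-1}\dot A_{F_j}).$$

By Jacobi's formula, this is the derivative of the $j$th term on the right of (5). Both sides of (5) vanish at $t=0$. ∎

### B.2 Exponentials and Finite-Rank Kernels

A function of $(u,v)$ has *finite rank* if it is a finite sum of products of a function of $u$ and a function of $v$. Products of finite-rank functions have finite rank.

**Lemma 5.** *Let $U,V$ be connected $C^1$ manifolds. Let $\alpha:U\to\mathbb R^m$ and $\beta:V\to\mathbb R^m$ be $C^1$ maps, each vanishing at some point. Suppose that*

$$e^{\langle\alpha(u),\beta(v)\rangle}=P(u,v)/Q(u,v),$$

*where $P$ and $Q$ are positive and have finite rank. Then $\langle\alpha(u),\beta(v)\rangle\equiv0$.*

*Proof.* Let $E$ and $E'$ be the spans of $\alpha(U)$ and $\beta(V)$, and suppose they are not orthogonal.

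By connectedness, $E$ is spanned by velocities of $\alpha$ along curves. Choose curves whose velocities form a basis of $E$. By the inverse function theorem, the sums $\alpha(u_1)+\dots+\alpha(u_{\dim E})$ cover a nonempty open set $O\subset E$. Obtain $O'\subset E'$ in the same way.

Choose one such representation for each $x\in O$ and each $x'\in O'$. Then

$$e^{\langle x,x'\rangle}=\prod_{i,j}P(u_i,v_j)\Big/\prod_{i,j}Q(u_i,v_j)$$

is a ratio of positive finite-rank functions on $O\times O'$. Restrict to two line segments whose directions have inner product one, and absorb the factors that depend on only one variable. On a product of open intervals, we obtain

$$e^{tt'}=P_1(t,t')/Q_1(t,t'),$$

with $P_1,Q_1$ positive and of finite rank.

All the functions $P_1(t,\cdot)$ and $Q_1(t,\cdot)$ lie in one space of finite dimension $m_0$. Put $n=m_0+1$, and choose $t_1,\dots,t_n$ in the first interval, linearly independent over $\mathbb Q$. For integers $0\le k_j\le k$, consider

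$$\prod_jP_1(t_j,t')^{k_j}Q_1(t_j,t')^{k-k_j}=e^{t'\sum_jk_jt_j}\prod_jQ_1(t_j,t')^k.$$

The exponents on the right are distinct, so these $(k+1)^n$ functions of $t'$ are linearly independent. The left sides are polynomials of degree $nk$ in $m_0$ fixed functions. Hence $(k+1)^{m_0+1}\le(nk+1)^{m_0}$, which fails for large $k$. ∎

### B.3 Proof of Theorem 2

**Statement 1 implies statement 2.** Let $h$ map a regular Gaussian law with precision $\tilde J$ to $\mu$. We use the lifts of Section B.1. For a given $R$, put

$$\Sigma=\Lambda_{R+2r}\setminus\Lambda_R,\qquad k=(n+1)N|\Sigma|=O(R^{d-1}).$$

Let $X$ be the space of configurations supported in $\Lambda_R$, and put

$$X_0=\{x\in X:\ Jx=0\text{ outside }\Lambda_{R+2r}\}\subset\mathcal M(\mu).$$

Since $X$ is finite-dimensional, there is a finite set $\Omega$ outside $\Lambda_{R+2r}$ such that the map $x\mapsto(Jx)|_\Omega$ on $X$ has kernel $X_0$. Let $Y$ be the space of configurations supported in $\Omega$.

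*Step 1: perturbing the inside and the outside separately.* Put $\Gamma(y)=z(y)|_\Sigma\in\mathbb R^k$, and consider the $C^2$ maps

$$X\ni u\mapsto\Gamma(y+u),\qquad Y\ni v\mapsto\Gamma\big(h^{-1}(h(y)+v)\big).$$

The ranks of their derivatives at zero are bounded, integer-valued, lower semicontinuous functions of $y$. Both ranks are therefore locally constant on an open dense set $\mathcal D_R\subset\mathcal S_N$.

Fix $y\in\mathcal D_R$ and write $z=z(y)$. Both maps have constant rank near zero. Their level sets through zero are thus, locally, connected $C^2$ submanifolds $U\subset X$ and $V\subset Y$, each of codimension at most $k$. For $u\in U$ and $v\in V$, put

$$\delta(u)=z(y+u)-z,\qquad\eta(v)=z\big(h^{-1}(h(y)+v)\big)-z.$$

Then $\delta^0(u)=u$ and $\eta^n(v)=v$, and both $\delta(u)$ and $\eta(v)$ vanish on $\Sigma$.

Two lifts that agree on $\Sigma$ can be spliced: using one on $\Lambda_R$ and the other elsewhere gives a lift. Indeed, the window of each equation in (4) is either contained in $\Lambda_{R+2r}$ or disjoint from $\Lambda_R$. We use this three times.

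- Splice $z+\delta(u)$ inside with $z$ outside. The result has layer $0$ equal to $y+u$, so it is $z+\delta(u)$. Hence $\delta(u)$ is supported in $\Lambda_R$.
- Splice $z$ inside with $z+\eta(v)$ outside. The result has layer $n$ equal to $h(y)+v$, so it is $z+\eta(v)$. Hence $\eta(v)$ vanishes on $\Lambda_{R+2r}$.
- Splice $z+\delta(u)$ inside with $z+\eta(v)$ outside. This shows that $z+\delta(u)+\eta(v)$ is a lift.

*Step 2: removing the Jacobians.* Join $0$ to $u$ by a $C^1$ path in $U$. Apply Lemma 4 at the base lifts $z+\eta(v)$ and $z$, and subtract. This gives

$$\exp\Big(2\langle\tilde J\eta^0(v),u\rangle-2\langle Jv,\delta^n(u)\rangle\Big)=P(u,v)/Q(u,v).$$

Here $P$ and $Q$ are products of positive determinants of the forms $\Delta_F(z^j,\delta^j(u))$ and $\Delta_F(z^j+\eta^j(v),\delta^j(u))$.

The first form depends only on $u$. For the second, consider the matrix

$$A_F(z^j+\eta^j+\delta^j)-A_F(z^j+\eta^j).$$

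It involves only windows that meet $\Lambda_R$. These windows lie in $\Lambda_{R+2r}$, where $\eta$ vanishes. The matrix is therefore supported on that cube and depends only on $u$. The determinant is a polynomial in its entries and in finitely many entries of $A_F(z^j+\eta^j)^{-1}$, which depend only on $v$.

Thus $P$ and $Q$ have finite rank. The exponent is an inner product in $X\times X$ between a $C^1$ function of $u$ and a $C^1$ function of $v$, both vanishing at zero. Lemma 5 yields

$$\langle\tilde J\eta^0(v),u\rangle=\langle Jv,\delta^n(u)\rangle\qquad(u\in U,\ v\in V).\tag{7}$$

*Step 3: an upper bound by the surface area.* Define

$$E=\operatorname{span}\{(u,\delta^n(u)):u\in U\}\subset X\times X,\qquad E_0=\{x:(0,x)\in E\}.$$

If $x\in E_0$, then (7) gives $\langle Jx,v\rangle=0$ for all $v\in V$. The span of $V$ has codimension at most $k$ in $Y$. By the choice of $\Omega$, the image of $E_0$ in $X/X_0$ has dimension at most $k$.

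Let $L$ be the tangent space of $U$ at zero, which has codimension at most $k$ in $X$. For $w\in L$, we have $(w,Dh(y)w)\in E$. Define

$$\pi(x,x')=x'-(Dh(y)x)|_{\Lambda_R},\qquad W=\pi(E).$$

The elements of $E$ whose first entry lies in $L$ form a subspace of codimension at most $k$, and $\pi$ maps this subspace into $E_0$. Hence

$$\dim\big((W+X_0)/X_0\big)\le2k.\tag{8}$$

Take a $C^2$ curve $u(t)$ in $U$ with $u(0)=0$ and $u'(0)=w$. The second derivative of $(u(t),\delta^n(u(t)))$ at zero lies in $E$, and its image under $\pi$ is $D^2h(y)(w,w)|_{\Lambda_R}$. By polarization,

$$D^2h(y)(w,w')|_{\Lambda_R}\in W\qquad(w,w'\in L).\tag{9}$$

Such spaces $L$ and $W$ exist for every $R$ and every $y\in\mathcal D_R$.

*Step 4: a lower bound by the volume.* Suppose that $\partial_a\partial_b\langle\omega,h\rangle$ is not identically zero. By continuity, its modulus exceeds some $\vartheta>0$ at a finite configuration $y^\circ$. For $i,j,m\in\mathbb Z^d$, put

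$$t_{ijm}(y)=\partial_{a+pi}\,\partial_{b+pj}\langle T_{pm}\omega,h(y)\rangle,\qquad y^p=\sum_mT_{pm}y^\circ.$$

Fix the integer $p$ so large that, for all $m$ and all $y$,

$$|t_{mmm}(y^p)|>\vartheta,\qquad\sum_{(i,j)\ne(m,m)}|t_{ijm}(y)|\le\vartheta/2.\tag{10}$$

The first bound follows from shift equivariance and $y^p\to y^\circ$. The second follows from (2).

Let $\mathcal A$ be the set of $m$ for which $a+pm$, $b+pm$ and the support of $T_{pm}\omega$ all lie in $\Lambda_R$. Its size grows like $R^d$, so we can fix $R$ with $|\mathcal A|>4k$. Choose $y\in\mathcal D_R$ so close to $y^p$ that $|t_{mmm}(y)|>\vartheta$ for all $m\in\mathcal A$.

The vectors $\lambda\in\mathbb R^{\mathcal A}$ with $\sum_i\lambda_ie_{a+pi}\in L$ form a subspace of codimension at most $k$. Let $\lambda$ be an extreme point of its intersection with $[-1,1]^{\mathcal A}$. At most $k$ entries of $\lambda$ have modulus below one. Otherwise, a nonzero vector of the subspace would be supported on those entries, contradicting extremality. Put

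$$\mathcal A_1=\{m:|\lambda_m|=1\},\qquad w=\sum_i\lambda_ie_{a+pi}\in L.$$

Consider the linear map $K:X\to\mathbb R^{\mathcal A}$ given by

$$(Kx)_m=\langle T_{pm}\omega,D^2h(y)(w,x)\rangle.$$

By (10), its submatrix $\big(\sum_i\lambda_it_{ijm}(y)\big)_{m,j\in\mathcal A_1}$ is strictly diagonally dominant. Therefore $\operatorname{rank}K\ge|\mathcal A|-k>3k$.

On the other hand, every $T_{pm}\omega$ annihilates $X_0$, by statement 1 and the shift invariance of $\mathcal M(\mu)$. Then (8) and (9) give $\dim K(L)\le2k$, so $\operatorname{rank}K\le3k$. This is a contradiction.

All second partial derivatives of $\langle\omega,h\rangle$ therefore vanish. It follows that

$$\langle\omega,h(y)\rangle=\langle\omega,h(0)+Dh(0)y\rangle$$

for finite $y$, and then for all $y$ by continuity. Both laws are centred, so the constant term is zero. If $\mathcal M(\mu)=\{0\}$, this holds for every $\omega$, and $h$ is the linear filter $Dh(0)$.

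**Statement 2 implies statement 1.** Suppose that $v\in\mathcal M(\mu)$ has $\langle\omega,v\rangle\neq0$, and put $u=Jv$. We construct a block $h$ that preserves $\mu$ and for which $\langle\omega,h\rangle$ is not affine.

After adding two distant translates to $v$, we may assume that $u$ has at least three nonzero entries. Normalize so that $\langle u,v\rangle=1$. Let $(u',v')$ be a translate of $(u,v)$ whose supports avoid those of $u$, $v$ and $\omega$. Choose a cube $\Lambda_\rho$ containing all these supports.

For a pattern $x$ on $\Lambda_\rho$, write

$$\xi(x)=(\langle u,x\rangle,\langle u',x\rangle),\qquad x=x^\perp+\xi_1v+\xi_2v',$$

so that $x^\perp\in\ker\xi$. No vector $e_a-e_b$ with $a\ne b$ lies in the span of $u$ and $u'$. Hence some $x^\circ\in\ker\xi$ has pairwise distinct entries. Put

$$\varrho(x)=\|x^\perp-x^\circ\|_2^2+\|\xi(x)\|_2^2,\qquad O=\{\varrho<\epsilon\}.$$

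Take $\epsilon$ so small that $x_a\ne x'_b$ whenever $x,x'\in O$ and $a\neq b$.

Choose a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[\epsilon/2,\infty)$. Let $\psi$ fix $x^\perp$ and rotate $\xi$ through the angle $\chi(\varrho(x))$. Then $\psi$ is a smooth diffeomorphism that preserves $O$ and is the identity outside a compact subset of $O$. Let $\psi_l$ apply $\psi$ to the window $l+\Lambda_\rho$, and define

$$h(s)=s+\sum_l(\psi_l(s)-s).\tag{11}$$

Call a window *active* if its pattern lies in $O$. By the choice of $\epsilon$, distinct active windows are disjoint. Applying $\psi$ in any collection of active windows keeps them active. It also creates no new active window, since a new one would be disjoint from the old ones and hence unchanged. Thus $h$ is inverted by replacing $\chi$ with $-\chi$. Both $h$ and its inverse have finite range and bounded derivatives, so both are blocks.

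Under $\mu$, the vector $\xi(s)$ is standard Gaussian and is independent of $s-\xi_1v-\xi_2v'$. A rotation whose angle depends on this remainder and on $\|\xi\|_2$ preserves the law. Hence each $\psi_l$ preserves $\mu$. The composition of the $\psi_l$ over $l\in\Lambda_R$ agrees with $h$ on $\Lambda_{R-\rho}$. Letting $R\to\infty$ shows that $h$ preserves $\mu$.

The function $\langle\omega,h(s)-s\rangle$ is bounded and vanishes at $s=0$. Now let $s=x^\circ+tv'$, extended by zero, with $t\ne0$ small. Only the central window is active, and the function has modulus $|t\sin\chi(t^2)\,\langle\omega,v\rangle|\neq0$. A bounded nonconstant function is not affine, so $\langle\omega,h\rangle$ is not affine. ∎

### B.4 Proof of Theorem 1

**Sufficiency.** Let $i$ satisfy (C1) and (C2). Take an alternative representation with independent components. By Proposition 1, we may take $s=h(y)$.

Let $\mathcal R$ be the set of channels with rational spectral density, and let $\mathcal I$ be its complement, which contains $i$. For every $\tau$, each local direction of the Gaussian law with density $G^\tau$ vanishes on $\mathcal I$. Indeed, a nonzero channel $m$ of a local direction expresses $g_m$ as a ratio of trigonometric polynomials.

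*Step 1: exchanging a component between two copies.* Let $y'$ be an independent copy of $y$, and put $s'=h(y')$. Let $\mathsf S_j$ exchange the $j$th channels of $y$ and $y'$. The map

$$\Phi_j=(h\times h)\circ\mathsf S_j\circ(h\times h)^{-1}\in\mathcal G_{2N}$$

preserves the law of $(s,s')$, because the components of $y$ are independent. By (E) and Theorem 2, the channels $\mathcal I$ of its first output are affine.

Let $\Pi_j$ be the projection onto channel $j$. At $s'=s=h(y)$, the derivative of the first output of $\Phi_j$ with respect to $s'$ is

$$\Theta_j(y)=Dh(y)\,\Pi_j\,Dh(y)^{-1}.$$

The rows $\mathcal I$ of $\Theta_j(y)$ therefore do not depend on $y$. By Lemma 2 at $y=0$, they form a convolution with a rational symbol. Split this convolution as $(B,C)$ according to the columns $\mathcal I$ and $\mathcal R$. Then, for all $y$,

$$(B,C)\,Dh(y)=Dh(y)_{\mathcal I,\cdot}\,\Pi_j.\tag{12}$$

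*Step 2: a second-order argument.* Define

$$\alpha(s)=Bs^{\mathcal I}+Cs^{\mathcal R},\qquad\beta(s)=s^{\mathcal I}-\alpha(s).$$

By (12), $\alpha(h(y))$ depends only on $y^{(j)}$, and $\beta(h(y))$ does not depend on $y^{(j)}$. The two fields are thus independent, and $(\alpha(s),\beta(s))$ has the law of $(\alpha(s),\beta(s'))$.

Apply the ergodic theorem, conditionally on the scale variables, to the spatial averages of $\alpha_{l+w}\beta_l^\top$. For the first pair, the limit is the cross-covariance at lag $w$ given $\tau$. For the second pair, it is zero. The conditional cross-spectrum therefore vanishes for almost every $\tau$. In terms of symbols, this reads

$$BG^\tau_{\mathcal I}=BG^\tau_{\mathcal I}B^*+CG^\tau_{\mathcal R}C^*.\tag{13}$$

The right side is Hermitian. Hence, for $m\in\mathcal I\setminus\{i\}$,

$$B_{im}\,g_m/\tau_m=\overline{B_{mi}}\,g_i/\tau_i.$$

If $\nu_i$ or $\nu_m$ is finite, this holds for at least two values of $\tau_i/\tau_m$, which forces $B_{im}=0$. If both are infinite, then $B_{im}\not\equiv0$ would make $g_i/g_m$ rational, contrary to (C2). So $B_{im}=0$ in all cases.

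The $(i,i)$ entry of (13) now gives

$$(B_{ii}-|B_{ii}|^2)\,g_i/\tau_i=\sum_{m\in\mathcal R}|C_{im}|^2g_m/\tau_m.$$

The right side is rational. By (C1), we must have $B_{ii}=|B_{ii}|^2$, and then every $C_{im}$ vanishes. By continuity, $B_{ii}$ is identically zero or identically one.

Row $i$ of each $\Theta_j$ is thus either zero or row $i$ of the identity. Since $\sum_j\Theta_j=I$, the second case occurs for exactly one $j$. For this $j$, (12) gives $Dh_{i,\cdot}=Dh_{i,\cdot}\Pi_j$. Hence $h(y)^{(i)}=\varphi(y^{(j)})$ for a continuous map $\varphi$.

*Step 3: invertibility of $\varphi$.* Write $D=Dh(y)$ and $D'=D^{-1}$ in channel blocks. Then

$$D_{ij}D'_{ji}=I,\qquad D_{ij}D'_{jm}=0\quad(m\neq i).\tag{14}$$

Suppose $y$ is $p$-periodic. By (2), these operators act on the finite-dimensional space of $q$-periodic scalar sequences, for every multiple $q$ of $p$. On that space, the first identity makes $D_{ij}$ invertible, so $D'_{jm}$ vanishes there. Letting $q\to\infty$ gives $D'_{jm}=0$.

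By density of periodic configurations, $D'_{jm}=0$ for every $y$ and every $m\neq i$. So channel $j$ of $h^{-1}(s)$ depends only on $s^{(i)}$, and it provides a continuous inverse of $\varphi$. Component $i$ is therefore identifiable.

*Step 4: the additional claims.* Suppose $y$ also has TP or GP components. Then (E) and Theorem 2 apply to $h$ itself and show that $\varphi$ is the convolution $Dh(0)_{ij}$. Its symbol is rational by Lemma 2, and it has no zeros by (14).

If both decoders are blocks with finite-range left inverses, then $h$ and $h^{-1}$ have finite range. The symbol of $\varphi$ is then a unit in the ring of Laurent polynomials, and so it is a monomial.

**Necessity of (C1).** Suppose $qg_i=p$ with $q\not\equiv0$. The kernel is real, so by taking real or imaginary parts of the coefficients we may assume that $p$ and $q$ have real coefficients. Placed in channel $i$, the coefficients of $p$ form a nonzero local direction $v$ for the density $\operatorname{diag}(g_m)$.

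Construct the block $h$ in (11) from this $v$, with $\omega=v$. Given any $\tau$, the vector $\xi$ has law $\mathcal N(0,I/\tau_i)$ and is independent of the remainder. So $h$ preserves every conditional law of $s$, and hence the law of $s$. It follows that $\tilde f=f\circ h$, with $y$ distributed as $s$, is an alternative representation with independent components.

Channel $i$ of $h$ depends on $y^{(i)}$, since it differs from $y^{(i)}$ by a bounded amount. It also depends on the other channels. To see this, start from the configuration $x^\circ+tv'$ and make one entry of another channel in $\Lambda_\rho$ very large. This leaves no active window and removes the rotation. Hence channel $i$ of $h$ is not a function of a single input channel, and component $i$ is not identifiable.

**Necessity of (C2).** Suppose $\nu_i=\nu_m=\infty$ and $qg_i=pg_m$, with $m\ne i$ and $q\not\equiv0$. Multiply this identity by $\bar q$, add its reflection under $\theta\mapsto-\theta$, and rescale. We may then assume that $p$ and $q$ are even, nonnegative and not identically zero, with $pq<1$. On channels $i$ and $m$, put

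$$\Xi=\begin{pmatrix}0&p\\-q&0\end{pmatrix},\qquad H=(I+\Xi)^{-1}(I-\Xi)=\frac{(1-pq)I-2\Xi}{1+pq}.$$

The finite convolutions $I\pm\Xi$ have real coefficients and determinant $1+pq\ge1$, so they are blocks.

With $G=\operatorname{diag}(g_i,g_m)$, we have $\Xi G+G\Xi^*=0$. Therefore

$$(I-\Xi)G(I-\Xi)^*=(I+\Xi)G(I+\Xi)^*,$$

which gives $HGH^*=G$. Extend $H$ by the identity on the other channels. It then preserves the law of $s$, and $f\circ H$ gives an alternative representation with independent components. Row $i$ of $H$ has two nonzero entries, so component $i$ is not identifiable. ∎

## C Appendix: Spectral Densities of Standard Kernels

**Proof of Proposition 2.** In this appendix, $\|\cdot\|$ is the Euclidean norm. The kernels decay at least exponentially, so their lattice spectral densities are smooth. These densities are periodizations of positive densities on $\mathbb R^d$, so they are positive.

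*Squared-exponential kernels.* Let $\kappa(l)=\exp(-\|l\|^2/2\lambda^2)$, and let $q$ be a nonzero finite sequence. Choose a nonzero $e\in\mathbb Z^d$ such that the numbers $e\cdot w$ are distinct on the support of $q$. Then

$$(q*\kappa)(ne)=\kappa(ne)\sum_wq_w\kappa(w)\exp(n\,e\cdot w/\lambda^2).$$

One term of the sum dominates as $n\to\infty$. Hence

$$\log|(q*\kappa)(ne)|=-n^2\|e\|^2/2\lambda^2+O(n).$$

So $q*\kappa$ is not finite, and the spectral density is not rational. If $q*\kappa_1=p*\kappa_2$ for two such kernels, choose one $e$ that works for both $p$ and $q$. The same estimate then forces equal length-scales.

*Matérn kernels.* Up to a constant, the lattice density is

$$g(\theta)=\sum_{k\in\mathbb Z^d}\big(\lambda^{-2}+\|\theta+2\pi k\|^2\big)^{-\beta},\qquad\beta>d/2.$$

Let $g_1$ have parameters $(\lambda_1,\beta_1)$. Let $g_2$ be one of the following:

- the constant one;
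- a squared-exponential density;
- a Matérn density with $\lambda_2<\lambda_1$;
- a Matérn density with $\lambda_2=\lambda_1$ and $\beta_2<\beta_1$.

Up to exchanging the two densities, this covers all remaining cases. Suppose that $qg_1=pg_2$. We show that $q\equiv0$.

Fix $t\in(-\pi,\pi)^{d-1}$ and put $b(t)=(\lambda_1^{-2}+\|t\|^2)^{1/2}$. Both $g_1(\theta_1,t)$ and $g_2(\theta_1,t)$ extend analytically to the strip $|\operatorname{Im}\theta_1|<b(t)$. For a Matérn density, this holds because every base in the series has positive real part on the strip and the series converges locally uniformly. The other densities are entire.

Put $\theta_1=\mathrm iy$ and let $y\uparrow b(t)$. In $g_1$, the bases with $k\ne0$ have real parts at least $c(t)\|k\|^2$ for some $c(t)>0$, so their total contribution stays bounded. The term with $k=0$ is $(b(t)^2-y^2)^{-\beta_1}$. In each listed case, it follows that $g_2/g_1\to0$. Hence $q(\mathrm ib(t),t)=0$.

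Write $q(\theta_1,t)=\sum_ne^{\mathrm in\theta_1}q_n(t)$. We have shown that

$$\sum_ne^{-nb(t)}q_n(t)=0$$

on an open set of $t$. By real analyticity, this holds on all of $\mathbb R^{d-1}$.

Replacing $t$ by $t+2\pi k$, with $k\in\mathbb Z^{d-1}$, leaves each $q_n(t)$ unchanged. Since $d\ge2$, it produces infinitely many values of $b$. The Laurent polynomial $\sum_nq_n(t)\zeta^n$ thus has infinitely many roots, so all its coefficients vanish. This holds for every $t$, and therefore $q\equiv0$. ∎
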